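# Parameter Instability Tests Robust against Nonlinear and Omitted Gaussian Autoregressive Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable nonlinear function of a persistent variable, observed or not, can look like a structural break. We show that the two can be told apart at the least squares rate when the underlying variables are Gaussian first-order autoregressions. Under our null hypothesis the data are an arbitrary time-invariant measurable function of such variables. The test estimates a coefficient on $n$ consecutive blocks and rejects when the early and late estimates form two separated groups. (i) If the variables are independent and stationary, the size is at most $C(\log n)^2/\sqrt n$, whatever the sample size, the function, the estimator, the roots and the number of variables. This is sharp up to the logarithm. (ii) If we add $p$ correlated predictors, started at zero and with roots in $[0,1]$, the size is at most $Cn^{-c}$. The constants then depend on $p$ and on the conditioning of the innovations. (iii) For fixed $n$, the test detects a break in a linear predictive regression at the least squares rate, uniformly over the roots. (iv) For a mean shift in Gaussian noise, the smallest break that a level-$\alpha$ test of the null in (i) can detect is of order $1/(\alpha\sqrt T)$, up to logarithms in $\alpha$. The test is conservative, and the constants are not optimized.

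*JEL classification:* C12, C14, C22, C58.

**Keywords:** Parameter instability, predictive regression, omitted persistent predictors, threshold effects, Gaussian noise stability, hypercontractivity.

## 1. Introduction

Evidence that predictive relations change over time comes mostly from structural break tests, and the predictors involved are usually highly persistent. Katsouris (2023) asks how persistence affects such tests. He finds that the sup-Wald statistics based on OLS and on IVX both lose the pivotal limit of Andrews (1993) when the predictors are nearly integrated.

Persistence also raises a question of identification. A persistent variable occupies different regions in different parts of the sample, so its level can stand in for the date. A regression that is stable but nonlinear, or that omits a persistent variable, therefore has unstable subsample estimates. In fact, since a continuously distributed predictor never repeats a value, every break model agrees with some stable nonlinear model along the observed path. We therefore ask whether a break can be established at all without knowing the functional form, the list of relevant predictors or their persistence.

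The answer is yes when the predictors, observed and omitted, are Gaussian autoregressions of the kind specified in Assumption 1. There are three contributions.

1. **A stable relation rarely imitates a break.** For independent stationary Gaussian AR(1) variables, the probability that $n$ block estimates split into two well-separated regimes is at most $C(\log n)^2/\sqrt n$. The constant depends only on the trimming fraction. A threshold in a single variable attains the order $1/\sqrt n$. A polynomial bound also holds for the predictors of Katsouris (2023), with Gaussian innovations and a zero initial value, uniformly over roots in $[0,1]$.

2. **This robustness costs nothing in the rate in $T$.** With $n$ fixed, the test detects intercept breaks of order $T^{-1/2}$. It detects slope breaks of order $T^{-(1+\gamma)/2}$ when the root is $1-c/T^\gamma$, $0\le\gamma\le1$. These rates are optimal even in the linear model.

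3. **The cost appears in the significance level.** Consider a mean shift of size $h/\sqrt T$ in standard Gaussian noise. Against white noise, $h$ of order $\sqrt{\log(1/\alpha)}$ is detectable at level $\alpha$. Against stable functions of omitted persistent variables, every valid test needs $h$ of order $1/\alpha$. Our test attains this up to logarithms.

These results describe what can be learned from the data. The constants in the proofs are too large to serve as practical critical values.

**Related Literature.** Firstly, several break tests allow persistent regressors within a specified regression. Hansen (2000) and Georgiev et al. (2018) use the fixed regressor bootstrap. Andersen and Varneskov (2022) treat fractionally integrated systems, and Hoga (2026) uses self-normalization for stationary and near-stationary predictors. Vogelsang (1998) and Harvey et al. (2010) test for level shifts with errors that may be I(0) or I(1). Besag and Mondal (2013) and Bugni et al. (2020) test homogeneity without a functional form, but require an observed Markov state with finitely many values. We know of no earlier test that is uniformly valid over arbitrary functions of unobserved persistent variables and has power at the least squares rate. Our use of block estimates follows Ibragimov and Müller (2016), who require them to be approximately independent and normal. We require neither property.

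Secondly, the confusion between breaks, nonlinearity and persistence is documented by Koop and Potter (2001), Diebold and Inoue (2001) and Carrasco (2002). Threshold effects in predictive regressions are studied by Gonzalo and Pitarakis (2012), nearly integrated threshold variables by Chen and Stengos (2026), and latent autoregressive threshold variables by Chang et al. (2017).

Thirdly, the proofs use the Gaussian inequalities of Nelson (1973) and Borell (1985). Lemma 2 is a discrete-time relative of the two-phase inequalities of Friedland and Hayman (1976) and Alt et al. (1984), and of their Gaussian version due to Beckner, Kenig and Pipher (see Caffarelli and Kenig, 1998). Its rearrangement step follows Burchard and Schmuckenschläger (2001). The closest probabilistic antecedent of our main bound is the rarity of points of increase of a scalar random walk (Peres, 1996).

**Outline.** Section 2 gives the model and the statistic. Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

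## 2. Econometric Model and main assumptions

Throughout, $\pi_1\in(0,1/4)$ is a fixed trimming fraction and $\Phi$ is the standard normal distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 Predictive Regression Model

The alternative is a predictive regression with one break at an unknown fraction $\tau\in[2\pi_1,1-2\pi_1]$:

$$
y_t=(\mu_1+\beta_1'x_{t-1})\mathbf 1\{t\le\tau T\}+(\mu_2+\beta_2'x_{t-1})\mathbf 1\{t>\tau T\}+u_t,\tag{2.1}
$$

$$
x_t=Rx_{t-1}+v_t,\qquad R=\operatorname{diag}(\rho_1,\dots,\rho_p),\qquad 1\le t\le T.\tag{2.2}
$$

Under the null hypothesis we allow further variables $f_t$, which need not be observed.

**Assumption 1.** The state is $Z_t=(x_t,f_t)\in\mathbb R^{p+q}$, where $p,q\ge0$ and the following hold.

- **A1.** The vector $x_t$ follows (2.2) with $x_0=0$, $\rho_i\in[0,1]$ and $v_t$ i.i.d. $N(0,\Sigma)$. The correlation matrix of $v_t$ has smallest eigenvalue at least $1/\kappa$.
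- **A2.** The coordinates of $f_t$ are stationary Gaussian AR(1) processes with roots in $(-1,1)$. They are independent of each other and of $x$.

**Assumption 2** (null hypothesis). The observation at date $t$ is $w_t=F(Z_{t-1},Z_t)$, for a measurable function $F$ that does not depend on $t$.

The function $F$, the roots and the number $q$ may all vary with $T$. We write

$$M_i=\min\{T,(1-\rho_i)^{-1}\}$$

for the memory of predictor $i$.

**Remark 1.** The leading case is $w_t=(y_t,x_{t-1})$ with $y_t=g(x_{t-1},f_{t-1})+u_t$ and $g$ arbitrary. The innovation $v_t$ is a function of $(Z_{t-1},Z_t)$, and a coordinate of $f$ with root zero supplies independent noise. Hence $u_t$ may have any time-invariant conditional distribution given $(Z_{t-1},v_t)$. This covers endogeneity, stochastic volatility and errors without moments. The case $p=0$ still allows observed predictors, as functions of $f$. One example is a stationary Gaussian VAR(1) with a common root and any innovation covariance.

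### 2.2 The separation statistic

Let $2/\pi_1\le n\le T$ and $b=\lfloor T/n\rfloor$. Choose any measurable real-valued estimator $\Theta$, for example one OLS or IVX coefficient, and apply it to each block:

$$
\theta_j=\Theta(w_{(j-1)b+1},\dots,w_{jb}),\qquad j=1,\dots,n.
$$

For a candidate break in block $k$, discard that block. The gap between the earlier and the later estimates is

$$
\mathrm{gap}_k=\max\Big\{0,\ \min_{j>k}\theta_j-\max_{j<k}\theta_j,\ \min_{j<k}\theta_j-\max_{j>k}\theta_j\Big\}.
$$

With the convention $0/0=0$, the separation statistic is

$$
S_n=\max_{\pi_1n\le k\le(1-\pi_1)n}\ \frac{\mathrm{gap}_k}{\max_{j\ne k}\theta_j-\min_{j\ne k}\theta_j}\ \in[0,1].\tag{2.3}
$$

The test rejects when $S_n>1/2$. By Markov's inequality, its rejection probability is at most $2\,\mathbb ES_n$.

## 3. Structural Break Testing against Stable Nonlinear Relations

### 3.1 Uniform size control

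**Theorem 1.** Let Assumptions 1 and 2 hold. The bounds in (i) and (ii) hold for every $T\ge n\ge2/\pi_1$, every $F$, $\Theta$ and $q$, and all admissible roots.

(i) If $p=0$, then for a constant $C$ depending only on $\pi_1$,
$$\mathbb ES_n\le C\,\frac{(\log n)^2}{\sqrt n}.$$

(ii) If $p\ge1$, then $\mathbb ES_n\le Cn^{-c}$, where $c$ and $C$ depend only on $(p,\kappa,\pi_1)$.

(iii) For every $n\ge2/\pi_1$ and $T=nb$, there is a threshold model with $p=0$ and $q=1$ in which the block means satisfy $\mathbb P(S_n=1)\ge c/\sqrt n$. Here $c$ depends only on $\pi_1$.

The idea is as follows. An imitation of a break requires the state to stay outside some set $A$ before the break and inside $A$ after it. Seen from the state at the break, the past and the future have the same or similar distributions, so one of these two requirements must be unlikely. Moreover, the crossing is the first one when time runs forwards, and also the first one when time runs backwards. We can therefore stop at it in whichever direction is unlikely, and no union bound over dates is needed.

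The main technical difficulty is that the level separating the regimes is chosen by the data, on a scale about which nothing is assumed. Hypercontractivity handles this without any dependence on the dimension.

Gaussianity is needed only at the ends of the blocks.

**Corollary 1.** Let Assumption 2 hold for a time-homogeneous Markov chain $Z$ on $\mathbb R^{p+q}$. Suppose that the law of $(Z_0,Z_b,\dots,Z_{nb})$ is within total variation distance $\eta$ of its law under a model satisfying Assumption 1. Then the bounds in Theorem 1(i) and (ii) hold with $\eta$ added.

For example, let $x$ be a random walk from zero whose i.i.d. innovations have a fixed density with mean zero and finite variance. Then $\eta\to0$ as $T\to\infty$ with $n$ fixed, by the central limit theorem in total variation (see Bally and Caramellino, 2016).

**Remark 2.** Three natural strengthenings of Theorem 1 are false.

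- The size cannot be controlled conditionally on each predictor path while retaining power. When $p\ge1$ the values $x_t$ are almost surely distinct, so some stable $g$ reproduces (2.1) on that path.
- The state cannot be an arbitrary hidden Markov chain. A two-state chain with switching probability $1/T$ produces exactly one break, at a uniformly distributed date, with probability tending to $e^{-1}$.
- The constants in (ii) must depend on $p$. For independent standard random walks started at zero, $|x_t|^2/p\to t$ as $p\to\infty$, so $F$ can read the date from the state. By (i), nothing similar happens with a stationary start.

### 3.2 Power at the least squares rate

Regress $y_t$ on $(1,x_{t-1}')$ in each block, and reject if $S_n>1/2$ for at least one of the $p+1$ coefficients. By Theorem 1, a fixed $n=n(\alpha,p,\kappa,\pi_1)$ gives this test level $\alpha$ for all $T\ge n$.

**Theorem 2.** Let (2.1) and A1 hold. Let $u_t$ be a martingale difference sequence, for a filtration to which $x_t$ is adapted, with conditional variance at most $\sigma^2$. Define

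$$
h=\frac{\sqrt T}{\sigma}\max\Big\{|\mu_2-\mu_1|,\ \max_i\sqrt{M_i}\,|\beta_{2i}-\beta_{1i}|\Big\}.
$$

For every $n\ge2/\pi_1$ and $\epsilon>0$ there are $H$ and $T_0$, depending only on $(n,\epsilon,p,\kappa,\pi_1)$, such that the test rejects with probability at least $1-\epsilon$ whenever $h\ge H$ and $T\ge T_0$.

**Remark 3.** The predictors may have different degrees of persistence. For a nearly integrated predictor the detectable slope break is of order $1/T$, whereas the IVX estimator with instrument exponent $\delta_z<1$ converges at rate $T^{-(1+\delta_z)/2}$. The order cannot be improved. If $(u_t,v_t)$ is i.i.d. Gaussian with a fixed nonsingular covariance, the Kullback–Leibler divergence between (2.1) and the model without a break is $O(h^2)$.

### 3.3 The cost of robustness

Suppose that only $y_t$ is observed, and consider the alternative

$$
y_t=\frac h{\sqrt T}\,\mathbf 1\{t>\tau T\}+u_t,\qquad u_t\ \text{i.i.d. }N(0,1).\tag{3.1}
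$$

Call a test *robust at level $\alpha$* if it has level $\alpha$ under every model satisfying Assumptions 1 and 2 with $p=0$.

**Theorem 3.** Let $0<\alpha\le1/2$. The constants below depend only on $\pi_1$.

(i) Let $h\ge1$ and $T\ge h/\alpha$. Every test that is robust at level $\alpha$ has power at most $C\sqrt{\alpha h}$ against (3.1) for some $\tau\in[2\pi_1,1-2\pi_1]$.

(ii) For a suitable $C_1$, let $n=\lceil C_1\alpha^{-2}\log^4(1/\alpha)\rceil$ and $T\ge n^2$. The test $S_n>1/2$ based on block means is robust at level $\alpha$. Its power against (3.1) is at least $1-\alpha$, for every $\tau\in[2\pi_1,1-2\pi_1]$, once
$$h\ge C_2\,\alpha^{-1}\log^{5/2}(1/\alpha).$$

A shift of size $h/\sqrt T$ is conventionally assigned a $p$-value that is exponentially small in $h^2$. Once an omitted persistent threshold variable is admitted, the attainable significance is only about $1/h$. Admitting every other function of any number of independent stationary Gaussian autoregressions costs at most a further logarithmic factor.

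## 4. Conclusion

For the Gaussian autoregressive states of Assumption 1, a structural break can be distinguished from a stable relation without restricting the functional form and without observing the state. Persistence does not slow the rate in the sample size, but it limits the strength of the evidence.

Two questions remain open. We do not know whether the logarithm in Theorem 1(i) can be removed, or what the sharp constant is. We also do not know whether the exponent $1/2$ holds in Theorem 1(ii).

## Appendix A. Finite-Sample Theory

In the lemmas and in the proof of Theorem 1 we discard the unused observations and take $T=nb$. Since $S_n\le1$, for the upper bounds we may assume that $n$ exceeds a constant with the stated dependence.

Write $X_j=Z_{jb}$, $\mathcal F_j=\sigma(Z_t:t\le jb)$ and $\widetilde{\mathcal F}_j=\sigma(Z_t:t\ge jb)$. Given $X_j$, these two $\sigma$-fields are independent. The law of $\theta_j$ given $\mathcal F_{j-1}$ is $Q(X_{j-1},\cdot)$, for a kernel $Q$ that does not depend on $j$. Call $j$ *central* if $\min(j-1,n-1-j)\ge\pi_1n/2$.

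For jointly Gaussian vectors, $\operatorname{cor}(\xi,\xi')$ denotes the largest canonical correlation. It equals the maximal correlation between square-integrable functions of $\xi$ and of $\xi'$. In a Markov chain it cannot increase when either variable is moved away from the other.

The first lemma collects known results.

**Lemma 1.** Let $\xi,\xi'$ be jointly Gaussian with $\operatorname{cor}(\xi,\xi')\le\varrho$, where $0<\varrho<1$. Let $H=H(\xi)$ and $H'=H'(\xi')$ take values in $[0,1]$, with means $a$ and $a'$.

(i) (Borell, 1985; see Mossel and Neeman, 2015, for functions.) If $\zeta,\zeta'$ are jointly normal with zero means, unit variances and correlation $\varrho$, then
$$\mathbb EHH'\le\mathbb P\{\zeta\le\Phi^{-1}(a),\ \zeta'\le\Phi^{-1}(a')\}.$$

(ii) (Nelson, 1973.) $\mathbb EHH'\le\|H\|_{1+\varrho}\|H'\|_{1+\varrho}\le(aa')^{1/(1+\varrho)}$.

These are usually stated with all canonical correlations equal to $\varrho$. Smaller correlations are obtained by mixing the coordinates of $\xi'$ with independent noise, which replaces $H'$ by a conditional expectation with the same mean.

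If $\varrho=1/\log n\le1/3$, part (ii) gives

$$
\mathbb EHH'\le e^8(a+n^{-4})(a'+n^{-4}),\tag{A.1}
$$

$$
\mathbb EHH'\le(a+a')\sqrt{a'}.\tag{A.2}
$$

For (A.1), use $a^{1/(1+\varrho)}\le(a+n^{-4})^{1-\varrho}\le e^4(a+n^{-4})$. For (A.2), use $(aa')^{3/4}\le\max(a,a')\min(a,a')^{1/2}$.

For a Gaussian AR(1) process with root $\rho$, conditioned on its current value, the squared correlation between its values $d$ and $d'>d$ periods ahead is

$$
\frac{\sum_{l=d'-d}^{d'-1}\rho^{2l}}{\sum_{l=0}^{d'-1}\rho^{2l}}\le\frac d{d'}.\tag{A.3}
$$

The coordinates of $f$ are independent and reversible. Hence (A.3) also bounds the squared conditional canonical correlations of $f$, in both directions of time.

**Lemma 2.** Let $p=0$. For integers $0\le a<L$, put $s_i=a+iL$, $1\le i\le N$. For every Borel set $A$ and every $z$,

$$
\mathbb P(X_{j+s_i}\in A\ \forall i\mid X_j=z)\ \mathbb P(X_{j-s_i}\notin A\ \forall i\mid X_j=z)\le\frac4N.
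$$

*Proof.* Work conditionally on $X_j=z$, and put $\xi_i=X_{j+s_i}$. Let $W$ be a standard Gaussian random walk, and put $\zeta_i=W_{i+1}/\sqrt{i+1}$. By (A.3),
$$\operatorname{cor}(\xi_i,\xi_{i+1})\le\sqrt{(i+1)/(i+2)}=\operatorname{cor}(\zeta_i,\zeta_{i+1}).$$
Let $c_i=\Phi^{-1}(\mathbb P(\xi_i\in A))$ and $J(c)=\mathbb P(\zeta_i\le c_i\ \forall i)$. We first show that

$$
\mathbb P(\xi_i\in A\ \forall i)\le J(c).\tag{A.4}
$$

For a nonnegative variable $Y$, let $Y^*$ be its decreasing rearrangement on $(0,1)$. Then
$$\int_0^uY^*=\sup\{\mathbb EYH:0\le H\le1,\ \mathbb EH\le u\}.$$
Write $Y\prec\bar Y$ if $\int_0^uY^*\le\int_0^u\bar Y^*$ for all $u$. If $Y\prec\bar Y$ and $V\prec\bar V$, the Hardy–Littlewood inequality and two integrations by parts give
$$\mathbb EYV\le\int Y^*V^*\le\int\bar Y^*\bar V^*.$$
The last integral equals $\mathbb E\bar Y\bar V$ when $\bar Y$ and $\bar V$ are nonincreasing functions of the same variable.

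Define
$$Y_i=\mathbb P(\xi_l\in A\ \forall l\le i\mid\xi_i),\qquad\bar Y_i=\mathbb P(\zeta_l\le c_l\ \forall l\le i\mid\zeta_i).$$
Each $\bar Y_i$ is nonincreasing in $\zeta_i$, because the correlations are positive. The variables $Y_1$ and $\bar Y_1$ have the same law.

Suppose that $Y_i\prec\bar Y_i$, and let $H(\xi_{i+1})\in[0,1]$ have mean at most $u$. By Lemma 1(i),
$$V=\mathbb E[(\mathbf 1_AH)(\xi_{i+1})\mid\xi_i]\ \prec\ \bar V=\mathbb P\big(\zeta_{i+1}\le\min\{c_{i+1},\Phi^{-1}(u)\}\mid\zeta_i\big).$$
Therefore
$$\mathbb EY_{i+1}H=\mathbb EY_iV\le\mathbb E\bar Y_i\bar V=\mathbb E[\bar Y_{i+1};\zeta_{i+1}\le\Phi^{-1}(u)]\le\int_0^u\bar Y_{i+1}^*.$$
Thus $Y_{i+1}\prec\bar Y_{i+1}$. By induction $\mathbb EY_N\le\mathbb E\bar Y_N$, which is (A.4).

By reversibility, the same argument bounds the second probability in the lemma by $J(-c)$. If some $c_i$ is infinite, the product is zero. Otherwise, since $J$ is log-concave (Prékopa, 1973), we have $J(c)J(-c)\le J(0)^2$.

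Finally, conditioning on $W_1\le0$ increases the probability that $W_2,\dots,W_{N+1}\le0$. The formula of Sparre Andersen (1954) then gives
$$J(0)\le2\,\mathbb P(W_1,\dots,W_{N+1}\le0)=2\binom{2N+2}{N+1}4^{-N-1}\le\frac2{\sqrt N}.\qquad\square$$

The process $x$ is neither stationary nor reversible. The next lemma gives a substitute at lags far from every memory length. Put $\Lambda=(\log n)^3$. At lag $s$, call coordinate $i$ *slow* if $M_i\ge\Lambda sb$ and *fast* if $M_i\le sb/\Lambda$. An interval $I\subset[1,\pi_1n/4]$ is *regular* if each coordinate is either slow throughout $I$ or fast throughout $I$.

**Lemma 3.** Let $j$ be central, and let $s<s'$ be integers in a regular interval. Put $\xi=(x_{jb,i}/\sqrt{\Sigma_{ii}M_i})_{i\le p}$. For large $n$ and $C=C(p,\kappa,\pi_1)$, the following hold conditionally on $X_j$.

(i) For each choice of sign, $\operatorname{cor}(X_{j\pm s},X_{j\pm s'})\le C(\sqrt{s/s'}+\Lambda^{-1/2})$.

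(ii) The laws of $X_{j+s}$ and $X_{j-s}$ are within total variation distance $C\Lambda^{-1/2}(1+|\xi|)$.

*Proof.* By (A.3), reversibility of $f$ and independence, it suffices to treat $x$. Rescale so that $\Sigma_{ii}=1$, and put $t=jb$ and $d=sb$. In (i) we may assume $s'\ge2s$. Define

$$
\eta_i^\pm(s)=\begin{cases}(x_{t\pm d,i}-x_{t,i})/\sqrt d,&i\text{ slow},\\[2pt] x_{t\pm d,i}/\sqrt{M_i},&i\text{ fast}.\end{cases}
$$

Given $x_t$, this is an invertible affine function of $x_{t\pm d}$, and the function is the same for both signs.

We have $\operatorname{Var}x_{u,i}\le M_i$ and $1-\rho_i\le1/M_i$. Summing (2.2) therefore shows that a slow $\eta_i^\pm(s)$ equals $\pm d^{-1/2}$ times the sum of the $d$ intervening innovations, up to an $L^2$ error of at most $\sqrt{d/M_i}\le\Lambda^{-1/2}$.

For any set $D$ of dates and any $u\ge u'$, the moving average representation gives

$$
\Big|\operatorname{Cov}\Big(x_{u,i},\sum_{r\in D}v_{r,l}\Big)\Big|\le\min(M_i,|D|),\qquad|\operatorname{Cov}(x_{u,i},x_{u',l})|\le\rho_i^{u-u'}\min(M_i,M_l).
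$$

For a fast coordinate, $\rho_i^d\le e^{-\Lambda}$. Also $t-d\ge d$. These bounds give the following, with entrywise errors $O(\Lambda^{-1/2})$.

- $\operatorname{Cov}(\xi,\eta^\pm(s))$ is zero, and likewise at lag $s'$.
- Both matrices $\operatorname{Var}\eta^\pm(s)$ equal one block diagonal matrix. Its slow block is a principal submatrix of $\Sigma$. Its fast block is the normalized stationary covariance of the fast coordinates.
- The entries of $\operatorname{Cov}(\eta^\pm(s),\eta^\pm(s'))$ are at most $\sqrt{s/s'}$ in absolute value.

Since $\operatorname{Var}x_u=\sum_{l<u}R^l\Sigma R^l\ge\kappa^{-1}\sum_{l<u}R^{2l}$, both $\operatorname{Var}\xi$ and the block diagonal matrix have eigenvalues in $[c,C]$. Conditioning on $\xi$ therefore changes the covariances by $O(\Lambda^{-1})$ and the means by $O(\Lambda^{-1/2}|\xi|)$. This proves (i). Part (ii) follows from Pinsker's inequality for two Gaussian laws. $\square$

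The next lemma is the main step.

**Lemma 4.** Let $L,m$ be integers with $(\log n)^2\le L<m\le\pi_1n/8$. Suppose that the following two conditions hold.

(a) For every central $j$, conditionally on $X_j$, each of the pairs
$$(X_{j+1},X_{j+L}),\quad(X_{j-1},X_{j-L}),\quad(X_{j+2m},X_{n-1}),\quad(X_{j-2m},X_1)$$
has $\operatorname{cor}\le1/\log n$.

(b) There are disjoint sets of lags $\mathcal S_0,\dots,\mathcal S_{L-1}\subset[L,m)$, and sets $\mathcal X_j$ with $\mathbb P(X_j\notin\mathcal X_j\text{ for some central }j)\le1/n$, with the following property. For every central $j$, every $z\in\mathcal X_j$, every Borel set $A$ and every $a$,
$$\min\big\{\mathbb P(X_{j+s}\in A\ \forall s\in\mathcal S_a\mid X_j=z),\ \mathbb P(X_{j-s}\notin A\ \forall s\in\mathcal S_a\mid X_j=z)\big\}\le\varepsilon.$$

Then $\mathbb ES_n\le C(\varepsilon+1/n)$ for $n\ge n_0(\pi_1)$, where $C$ is an absolute constant.

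*Proof.* Let $S^+$ be (2.3) computed with upward gaps only. Downward gaps are covered by replacing $\Theta$ with $-\Theta$, so it suffices to bound $\mathbb ES^+$.

*Step 1: integration over levels and scales.* For $\ell\in\mathbb R$ and $r>0$, put
$$\phi=\mathbf 1_{[\ell-r,\ell)},\qquad\psi=\mathbf 1_{(\ell,\ell+r]},\qquad d\nu=r^{-2}\,d\ell\,dr.$$
For any real $a<a'$,

$$
\int\phi(a)\psi(a')\,d\nu=\int_a^{a'}\frac{d\ell}{\max(\ell-a,a'-\ell)}=2\log2,\tag{A.5}
$$

and the integral is zero if $a\ge a'$. Define
$$V=\phi(\theta_1)\psi(\theta_n),\qquad V_i=\phi(\theta_{i-1})\psi(\theta_{i+2}),$$
$$E_i=\{\theta_j<\ell\ \forall j\le i,\ \ \theta_j>\ell\ \forall j>i\}.$$
Here $i$ ranges over the integers in $[\pi_1n-1,(1-\pi_1)n]$. For large $n$, all indices from $i-m$ to $i+1$ are central.

Let $k$ attain the maximum in $S^+$. Take $\ell\ne\theta_k$ in the interior of the gap, and take $r$ at least as large as the range of $\{\theta_j:j\ne k\}$. Such pairs $(\ell,r)$ have $\nu$-measure $S^+$. For each of them, $E_i$ holds with $i=k-1$ or $i=k$, and $V=V_i=1$. Hence

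$$
\mathbb ES^+\le\frac1n+\int\sum_i\mathbb E\big[VV_i;\ E_i,\ X_i\in\mathcal X_i\big]\,d\nu.\tag{A.6}
$$

From now on fix $(\ell,r)$.

*Step 2: decoupling from the ends of the sample.* Let $j\in\{i-m,i+1\}$, $G\in\mathcal F_j$ and $H\in\mathcal F_{j+2m}$. Suppose that $\mathbb P(H\mid\mathcal F_j)\le\delta$ on $G$, where $\delta\ge n^{-4}$. We claim that

$$
\mathbb E[VV_i;G\cap H]\le4e^8\delta\,\mathbb E[V;G]+n^{-2}\,\mathbb E[V+V_i].\tag{A.7}
$$

Put $\Psi=\mathbb E[\psi(\theta_n)\mid\mathcal F_j]$. Conditionally on $\mathcal F_j$, inequalities (A.1) and (A.2) apply to the product of $\psi(\theta_n)$ and any $[0,1]$-valued, $\mathcal F_{j+2m}$-measurable variable. Indeed, the Markov property lets us replace the two factors by their conditional expectations given $X_{n-1}$ and $X_{j+2m}$, and (a) applies to that pair.

On $G\cap\{\Psi\ge n^{-4}\}$, (A.1) gives
$$\mathbb E[\mathbf 1_H\psi(\theta_n)\mid\mathcal F_j]\le4e^8\delta\,\Psi.$$
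On $\{\Psi<n^{-4}\}$, (A.2) gives
$$\mathbb E[V_i\psi(\theta_n)\mid\mathcal F_j]\le n^{-2}\big(\mathbb E[V_i\mid\mathcal F_j]+\Psi\big).$$
Multiplying by the $\mathcal F_j$-measurable factor $\phi(\theta_1)$ and taking expectations proves (A.7).

This argument used only the Markov property and (a), so it also works backwards in time, with the roles of $\phi(\theta_1)$ and $\psi(\theta_n)$ exchanged. Thus (A.7) also holds when $j\in\{i-1,i\}$, $G\in\widetilde{\mathcal F}_j$, $H\in\widetilde{\mathcal F}_{j-2m}$ and $\mathbb P(H\mid\widetilde{\mathcal F}_j)\le\delta$ on $G$.

*Step 3: from estimates to states.* Let $A=\{z:Q(z,(\ell,\infty))\ge1/2\}$, and define
$$U_i^+=\{X_{i+s}\notin A\text{ for at most }L/4\text{ of the lags }s\in[L,m)\},$$
$$U_i^-=\{X_{i-s}\in A\text{ for at most }L/4\text{ of the lags }s\in[L,m)\},$$
$$B_i^+=\{\theta_j>\ell\text{ for }i<j\le i+m\}\setminus U_i^+,\qquad B_i^-=\{\theta_j<\ell\text{ for }i-m<j\le i\}\setminus U_i^-.$$

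Given the past, a block that starts outside $A$ has $\theta_j>\ell$ with probability at most $1/2$. A block that starts in $A$ has $\theta_j<\ell$ with probability at most $1/2$. Conditioning successively at the starts of such blocks gives

$$
\mathbb P(B_i^\pm\mid\mathcal F_{i-m})\le2^{-L/4}\le n^{-4}.\tag{A.8}
$$

Put $\varepsilon'=2\varepsilon+n^{-4}$. We claim that

$$
\min\{\mathbb P(U_i^+\mid X_i),\ \mathbb P(U_i^-\mid X_i)\}\le\varepsilon'\qquad\text{on }\{X_i\in\mathcal X_i\}.\tag{A.9}
$$

By (b), for one of the two directions there is a collection of at least $L/2$ sets $\mathcal S_a$, each of which contains no exceptional lag with conditional probability at most $\varepsilon$. On the corresponding event $U_i^\pm$ there are at most $L/4$ exceptional lags. Since the sets are disjoint, at least half of the collection then contains none. Markov's inequality gives (A.9).

*Step 4: moving by one block.* Define
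$$D_i^\pm=\big\{\mathbb P(U_i^\pm\mid X_i)\le\varepsilon',\ \ \mathbb P(U_i^\pm\mid X_{i\pm1})>4e^8\varepsilon'\big\}.$$
Condition on a value of $X_i$ for which the first inequality holds, and let $a=\mathbb P(D_i^\pm\mid X_i)$. The event $U_i^\pm$ involves only lags of at least $L$. The Markov property, (a) and (A.1) therefore give
$$4e^8\varepsilon'a\le\mathbb P(D_i^\pm\cap U_i^\pm\mid X_i)\le e^8(a+n^{-4})\,2\varepsilon'.$$
Hence

$$
\mathbb P(D_i^\pm\mid X_i)\le n^{-4}.\tag{A.10}
$$

*Step 5: stopping in both directions.* Define
$$G_i^+=\{\theta_j<\ell\ \forall j\le i,\ \ \theta_{i+1}>\ell,\ \ \mathbb P(U_i^+\mid X_{i+1})\le4e^8\varepsilon'\}\in\mathcal F_{i+1},$$
$$G_i^-=\{\theta_j>\ell\ \forall j>i,\ \ \theta_i<\ell,\ \ \mathbb P(U_i^-\mid X_{i-1})\le4e^8\varepsilon'\}\in\widetilde{\mathcal F}_{i-1}.$$
The events $G_i^+$ are disjoint as $i$ varies, and so are the events $G_i^-$. By (A.9),

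$$
E_i\cap\{X_i\in\mathcal X_i\}\subset(B_i^+\cup B_i^-\cup D_i^+)\ \cup\ D_i^-\ \cup\ (G_i^+\cap U_i^+)\ \cup\ (G_i^-\cap U_i^-).
$$

Apply (A.7) to these four events as shown below. The first two rows use (A.8) and (A.10).

| $H$ | $G$ | Direction | $j$ | $\delta$ |
|---|---|---|---|---|
| $B_i^+\cup B_i^-\cup D_i^+$ | whole space | forwards | $i-m$ | $3n^{-4}$ |
| $D_i^-$ | whole space | backwards | $i$ | $n^{-4}$ |
| $U_i^+$ | $G_i^+$ | forwards | $i+1$ | $4e^8\varepsilon'$ |
| $U_i^-$ | $G_i^-$ | backwards | $i-1$ | $4e^8\varepsilon'$ |

Summing over $i$ and using disjointness, we obtain
$$\sum_i\mathbb E[VV_i;E_i,X_i\in\mathcal X_i]\le C(\varepsilon'+n^{-3})\,\mathbb EV+4n^{-2}\sum_i\mathbb E[V+V_i].$$
By (A.5), $\int\mathbb EV\,d\nu$ and $\int\mathbb EV_i\,d\nu$ are at most $2\log2$. Substitution in (A.6) completes the proof. $\square$

The last lemma gives the lower bounds.

**Lemma 5.** Let $W$ be a standard Brownian motion and $f(r)=e^{-r}W(e^{2r})$. If $\delta>0$, $a\ge\pi_1/2$ and $a+\delta\le1$, then
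$$\mathbb P\{f<0\text{ on }[0,a],\ f>0\text{ on }[a+\delta,1]\}\ge c(\pi_1)\,\delta^{3/2}.$$

*Proof.* Put $s=e^{2a}$ and $s'=e^{2(a+\delta)}$, so that $s'-s\ge2\delta$. Start from $W(1)\in[-2,-1]$ and kill $W$ at zero. By the reflection principle, its density at time $s$ and position $-y$ is at least $cy$ for $0<y\le2$. So with probability at least $c\delta$, $W$ is negative on $[1,s]$ and $W(s)\in[-2\sqrt\delta,-\sqrt\delta]$.

Next, $W(s')-W(s)\ge3\sqrt\delta$ with probability at least $c$. From a level of at least $\sqrt\delta$, the path stays positive until time $e^2$ with probability at least $c\sqrt\delta$. The Markov property lets us multiply the three bounds. $\square$

Note that $f_t=f(t/T)$ is a stationary Gaussian AR(1) process with root $e^{-1/T}$.

**Proof of Theorem 1.**

*(i)* Take $L=\lceil(\log n)^2\rceil$ and $m=\lfloor\pi_1n/(4\log^2n)\rfloor$. Condition (a) of Lemma 4 follows from (A.3).

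For (b), take $N=\lfloor m/L\rfloor-1$ and $\mathcal S_a=\{a+iL:1\le i\le N\}$, and let $\mathcal X_j$ be the whole state space. Lemma 2 gives (b) with
$$\varepsilon=2/\sqrt N\le C(\log n)^2/\sqrt n.$$
Lemma 4 now gives the result.

*(ii)* Take $L=\lceil n^{1/4}\rceil$ and $m=\lfloor n^{3/4}\rfloor$. The lags at which some coordinate is neither slow nor fast lie in $p$ intervals, each with endpoint ratio $\Lambda^2$. Hence, for large $n$, each of the ranges
$$[1,L],\qquad[L,m-1],\qquad[2m,\pi_1n/4]$$
contains a regular interval with endpoint ratio at least $n^{1/(6p+6)}$.

Apply Lemma 3(i) to the smallest and largest integers of the first regular interval, and then to those of the third. Since $C\Lambda^{-1/2}=o(1/\log n)$, the Markov property gives (a).

For (b), let $\mathcal X_j=\{|\xi|\le C\sqrt{\log n}\}$, with $\xi$ as in Lemma 3. For a suitable $C$, Gaussian tail bounds give the required probability. Let $s_0\ge L$ be the smallest integer in the second regular interval, and put
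$$\mathcal S_a=\{a+s_0\lambda^i:1\le i\le N\},\qquad0\le a<L.$$
Here $\lambda\ge2$ is a fixed integer, and $N\ge c\log n$ is chosen so that all these lags lie in that interval. The sets are disjoint. Successive lags in each set have ratio at most $2/\lambda$. By Lemma 3(i), we can choose $\lambda$ so that the corresponding conditional maximal correlations are at most $1/2$, in both directions.

Fix $z\in\mathcal X_j$ and $A$, and condition on $X_j=z$. By Lemma 3(ii), for large $n$,
$$\mathbb P(X_{j+s}\in A)+\mathbb P(X_{j-s}\notin A)\le3/2\qquad\text{for all }s\in\mathcal S_a.$$
So in one of the two directions, at least $N/2$ of these events have probability at most $3/4$.

We bound the probability of their intersection by the argument used for walks on expanders (Ajtai et al., 1987). Take two successive events among these. Let $g,g'$ be functions of the corresponding states, with unit $L^2$ norm, that vanish outside the events. By Cauchy–Schwarz, $u=|\mathbb Eg|$ and $u'=|\mathbb Eg'|$ are at most $\sqrt{3/4}$. Hence
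$$|\mathbb Egg'|\le uu'+\tfrac12\sqrt{(1-u^2)(1-u'^2)}\le\tfrac12+\tfrac12uu'\le\tfrac78.$$
Each transition operator, restricted to these events, thus has norm at most $7/8$. By the Markov property the intersection has probability at most $(7/8)^{N/2-1}\le Cn^{-c}$. This proves (b), and Lemma 4 gives the result.

*(iii)* Let $w_t=\mathbf 1\{f(t/T)>0\}$, with $f$ as in Lemma 5. For each admissible $k$, apply that lemma with $a=(k-1)/n$ and $\delta=1/n$. On the resulting event, $\theta_j=0$ for $j<k$ and $\theta_j=1$ for $j>k$, so $S_n=1$. There are at least $cn$ such events. They are disjoint, and each has probability at least $cn^{-3/2}$. $\square$

**Proof of Corollary 1.** Given $(X_0,\dots,X_n)$, the estimates $\theta_j$ are independent. The conditional law of $\theta_j$ depends only on $(X_{j-1},X_j)$, through a kernel that does not depend on $j$. We may therefore write $\theta_j=\Theta'(X_{j-1},X_j,U_j)$ with independent uniform variables $U_j$.

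Replacing the law of $(X_0,\dots,X_n)$ by the Gaussian one changes $\mathbb ES_n$ by at most $\eta$. The $U_j$ can be generated from an additional coordinate of $f$ with root zero, so Theorem 1 applies to the resulting model. $\square$

**Proof of Theorem 2.** Put $\xi_t=(1,x_{t,1}/\sqrt{\Sigma_{11}M_1},\dots,x_{t,p}/\sqrt{\Sigma_{pp}M_p})'$. The slopes in the definition of $h$ are understood to be measured with the predictors scaled so that $\Sigma_{ii}=1$. In other units, $M_i$ in that definition must be replaced by $\Sigma_{ii}M_i$. The test is invariant to this rescaling.

Fix a block, and let $\Gamma=T^{-1}\sum\xi_{t-1}\xi_{t-1}'$, with the sum taken over that block. Both $\operatorname{tr}\Gamma$ and $|T^{-1/2}\sum\xi_{t-1}u_t|^2/\sigma^2$ have expectation at most $p+1$.

By the Cauchy–Binet formula,
$$\det\Gamma=T^{-(p+1)}\sum_{t_0<\dots<t_p}\det(\xi_{t_0},\dots,\xi_{t_p})^2.$$
For large $T$, at least $cT^{p+1}$ of these tuples have $t_0$ and all successive spacings at least $b/(2p+4)$. For such a tuple, the random part of each $\xi_{t_l}$ has conditional covariance at least $cI$ given the preceding ones. Their joint density is therefore bounded, as are their second moments, uniformly over the roots.

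The determinant is a nonzero polynomial in these variables, so its zero set has Lebesgue measure zero. It follows that $\mathbb P(|\det(\xi_{t_0},\dots,\xi_{t_p})|\le\eta)\to0$ uniformly as $\eta\to0$. By Markov's inequality, with probability tending to one as $\eta\to0$, at least half of these tuples have a determinant exceeding $\eta$ in absolute value. On that event $\det\Gamma\ge c\eta^2$. Together with the bound on the trace, this shows that $\|\Gamma^{-1}\|$ is uniformly bounded in probability.

Let $k=\lceil\tau T/b\rceil$, which is admissible in (2.3) for large $T$. Every other block lies within one regime. Multiply the intercept by $\sqrt T/\sigma$ and slope $i$ by $\sqrt{TM_i}/\sigma$. By the preceding bounds there is a constant $K$ such that, with probability at least $1-\epsilon$, all rescaled OLS errors in those blocks are at most $K$ in absolute value. For the coefficient that attains $h$,
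$$S_n\ge\frac{h-2K}{h+2K},$$
which exceeds $1/2$ when $h>6K$. $\square$

**Proof of Theorem 3.**

*(i)* Put $\eta=\sqrt{\alpha h}$ and $\delta=\alpha/h$, so that $h\sqrt\delta=\eta$ and $\delta\le\eta^2$. We may assume that $\eta$ is small, since otherwise the bound is trivial. Consider the stable model
$$y_t=\frac h{\sqrt T}\,\mathbf 1\{f(t/T)>0\}+u_t,$$
with $f$ as in Lemma 5 and independent of $u$. It satisfies Assumptions 1 and 2 with $p=0$ and $q=2$.

Place at least $c/\delta$ consecutive intervals $[a_l,a_l+\delta]$ in $[2\pi_1,1-2\pi_1]$. The corresponding events of Lemma 5 are disjoint, and their total probability is at least $c\sqrt\delta$.

Condition on a path of $f$ in the $l$th event. The mean of $y$ then differs from that of (3.1) with $\tau=a_l$ in at most $\delta T+1\le2\delta T$ coordinates, and by $h/\sqrt T$ in each. The two Gaussian laws are therefore within total variation distance $h\sqrt{2\delta}/2\le\eta$.

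Let $P$ be the infimum of the power over $\tau$. The level condition gives $\alpha\ge c\sqrt\delta\,(P-\eta)$. Since $\alpha/\sqrt\delta=\eta$, we obtain $P\le C\eta$.

*(ii)* For large $C_1$, Theorem 1(i) gives $2\,\mathbb ES_n\le\alpha$ under every null model with $p=0$.

Under (3.1), the block $k=\lceil\tau T/b\rceil$ is admissible, because $T\ge n^2$ and $n$ is large. The block means of $u$ are $N(0,1/b)$, and $b\ge T/(2n)$. With probability at least $1-2/n\ge1-\alpha$, they are all at most $2\sqrt{2n\log n/T}$ in absolute value. As in the proof of Theorem 2, the test then rejects whenever $h\ge17\sqrt{n\log n}$. For a suitable $C_2$, this follows from $h\ge C_2\alpha^{-1}\log^{5/2}(1/\alpha)$. $\square$
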